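# Information-Theoretically Optimal Adversarial Attacks on Secret Features and Their Query Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information-theoretically optimal adversarial attack minimizes the information that the features of a decision system retain about the label. It works against every decision rule, but computing it requires knowledge of the features. We show that this knowledge is unnecessary. Suppose a system reads an $N$-dimensional input through $k$ secret linear features and is otherwise arbitrary: it may randomize, keep state, and retrain after every query. For every data distribution and perturbation constraint with bounded second moments, and every bounded loss, we construct an attack that sees only the system's decisions and comes within $\tilde O(k\sqrt{N/T})$ of the information-theoretic optimum in $T$ queries. A memoryless defense shows that this rate is optimal up to logarithmic factors. In particular, linear feature compression causes adversarial fragility even when the features are hidden. For systems that read a secret subset of $k$ out of $N$ variables, we show that the corresponding rate is essentially $k\sqrt{(\log N)/T}$.

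## 1 Introduction

Small perturbations of the input can change the output of an accurate classifier [1]. A basic question is whether a better decision rule can remove this fragility, or whether it is forced by the information that reaches the rule.

Yi, Mudumbai and Xu [2] approached the question by defining an optimal attack as a perturbation that minimizes the mutual information between the label and the perturbed signal. They studied Gaussian and binary examples and found that redundancy makes attacks harder. A related minimax formulation appears in [3]. The motivation of [2] was the *feature compression hypothesis* [4, 5]: a system is fragile because it decides from a few features of its input, so the attacker has to alter only those. For $k$ linear features of an $N$-dimensional input, the predicted relative size of the attack is $\sqrt{k/N}$.

This explanation assumes that the attacker knows the features. A defender can hide them, add noise to its answers [6], monitor the queries [7], or hold some features in reserve until the others are found. Against such a defender, an attacker cannot first estimate the features and then attack them. Is the information-theoretic optimum still attainable, and at what cost?

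We answer this question for all decision problems at once. The optimum can be approached to within $\delta$ with $\tilde O(Nk^2/\delta^2)$ queries, and in general $\Omega(Nk^2/\delta^2)$ are needed. Our attacker maintains a *public Gaussian channel* and always plays the optimal attack against that channel. When the system outperforms the channel, its answers make the channel more informative, and in expectation they do so only along the secret features.

The closest earlier work concerns a single task, estimating a norm from a linear sketch. Hardt and Woodruff [8] broke every such sketch with polynomially many queries. Attacks of nearly quadratic size in $k$ were given by Ahmadian, Cohen and Stemmer [9], who also pointed out the analogy with classifiers, and by Cohen and Stemmer [10]. These match defenses based on differential privacy [11]. In that task the attacker chooses the whole input, and one vector near the kernel of the sketch is enough. In ours the data come from a given distribution, the perturbation is constrained, and the target is the exact optimal loss. Our lower bound shows that this costs a further factor of $N$. Głuch and Urbanke [12] introduced the query cost of competing with a white-box attack on a fixed classifier, and proved lower bounds for particular learning algorithms. We know of no earlier attack that attains the optimum for general decision problems against adaptive systems.

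Several of our tools have precedents. Correlating answers with the second moments of Gaussian probes over a range of scales is due to [8]. Our matrix update resembles that of natural evolution strategies [13]. The leave-one-out information bound comes from adaptive data analysis [14]. Section 4 adapts fingerprinting codes [15, 16].

We make the following contributions.

- We give a black-box attack that attains the information-theoretic optimum at rate $\tilde O(k\sqrt{N/T})$ against every system with $k$ secret linear features (Theorem 3.1). It also applies to the mutual information objective of [2] (Corollary 3.3).
- We deduce an explicit polynomial-time attack that reduces every such system to guessing. On whitened data its perturbations have relative size $\sqrt{k/N}$ (Corollary 3.4).
- We prove that the rate is optimal up to logarithms, even under the mean-square constraint of [2] (Theorem 3.6).
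- We prove corresponding upper and lower bounds for a secret subset of variables, which covers discrete signals (Theorem 4.1).

Section 2 defines the model. Section 3 treats linear features and ends with an example showing that linearity cannot simply be dropped. Section 4 treats subsets of variables.

**Notations:** Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $G$ and $W$ denote standard Gaussian vectors in $\mathbb R^N$, independent of each other and of the data. The number $[x]$ is $x$ clipped to $[-1,1]$. The tuple $a$ without its $i$-th entry is $a_{-i}$.

## 2 Problem Formulation

Let $U$ be a label and $X\in\mathbb R^N$ the data. As in [2], the attacker knows their joint distribution and draws a perturbation $E$ from a conditional distribution $p(E|U,X)$ in an admissible set $\mathcal P$. We assume only that $\mathcal P$ is nonempty and that $\mathbb E|X+E|^2\le R^2$ for all $p\in\mathcal P$. The perturbed input is
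$$Y=X+E+\sigma W,\qquad 0<\sigma\le R .$$
The last term is sensor noise, or a dither added by the attacker. Our bounds depend on $\sigma$ only logarithmically, so it can be made negligible.

Let $\ell(u,d)\in[0,1]$ be the loss of decision $d$ on label $u$. For an observation $Z$, let $\mathcal R_p(U|Z)$ be the infimum of $\mathbb E\,\ell(U,f(Z))$ over randomized rules $f$. A system with feature matrix $A\in\mathbb R^{k\times N}$ observes $AY$. Any network whose first layer has $k$ neurons is an example. The value of the information-theoretically optimal attack is
$$V(A)=\sup_{p\in\mathcal P}\mathcal R_p(U|AY).$$
This is the largest loss that an attacker who knows $A$ can force on all decision rules simultaneously. For the logarithmic loss it equals $H(U)-\inf_p I(U;AY)$, which is the problem of [2] posed for the features.

In the black-box game, the system first fixes $A$ in secret, possibly at random. Each round $t=1,\dots,T$, where $T\ge2$, proceeds as follows.

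1. The attacker announces $p_t\in\mathcal P$. A fresh sample $(U_t,X_t,E_t,Y_t)$ is generated under $p_t$ and shown to the attacker.
2. A fair coin, hidden from the system, makes the round a *test* or a *probe*. In a test, the query is $y_t=Y_t$. In a probe, the attacker chooses $y_t\in\mathbb R^N$ freely.
3. The system sees $Ay_t$ and returns a decision $d_t$.

After a round, everything about it may be disclosed to the system. Let $\mathcal F_t$ be the complete history up to the announcement of $p_t$. We require only that $d_t=f_t(Ay_t)$ for some randomized rule $f_t$ determined by $\mathcal F_t$. The attacker is scored on tests alone:
$$\bar r_T=\frac1T\sum_{t=1}^T\mathbb E\big[\ell(U_t,d_t)\mid \text{round $t$ is a test}\big].$$
A system that uses the Bayes rule for $p_t$ keeps $\bar r_T\le V(A)$. Hence no attacker can guarantee more than $V(A)$.

We will use the following standard facts about Gaussian smoothing.

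**Lemma 2.1.** *Let $\psi:\mathbb R^N\to[0,1]$ be measurable and invariant under translations by $\ker A$. Let $\varphi(z)=\mathbb E\,\psi(z+\sigma W)$. Then $\varphi$ is smooth, $|\nabla\varphi|\le1/\sigma$, $\|\nabla^2\varphi\|\le1/\sigma^2$, and $(\nabla^2\varphi) v=0$ for $v\in\ker A$. For every symmetric matrix $C$,*
$$\mathbb E\big[\varphi(CG)(GG^\top-I)\big]=C\,\mathbb E[\nabla^2\varphi(CG)]\,C,\tag{1}$$
$$\frac{d}{ds}\mathbb E\,\varphi(e^{-s}CG)=-\operatorname{Tr}\mathbb E\big[\varphi(e^{-s}CG)(GG^\top-I)\big].\tag{2}$$

*Proof.* (of Lemma 2.1) For a unit vector $v$, differentiating the Gaussian density gives
$$\partial_v\varphi(z)=\sigma^{-1}\mathbb E[\psi(z+\sigma W)\langle v,W\rangle],\qquad \partial_v^2\varphi(z)=\sigma^{-2}\mathbb E[\psi(z+\sigma W)(\langle v,W\rangle^2-1)].$$
The bounds follow from $0\le\psi\le1$. The function $\varphi$ inherits the invariance of $\psi$, so its Hessian annihilates $\ker A$. Two Gaussian integrations by parts give (1).

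With $C_s=e^{-s}C$, the derivative in (2) is
$$-\mathbb E\langle C_s\nabla\varphi(C_sG),G\rangle=-\operatorname{Tr}\big(C_s\,\mathbb E[\nabla^2\varphi(C_sG)]\,C_s\big).$$
Now apply (1). ∎

## 3 Adversarial Attacks on Secret Linear Features

### 3.1 The Public Channel Algorithm

Set
$$L=\log\frac{NT^3R}{\sigma},\qquad \lambda=\frac1{R^2T^3},\qquad \eta=\min\Big\{\frac12,\sqrt{\frac{L}{NT}}\Big\}.$$
The attacker keeps a positive definite matrix $Q_t$, which defines the channel $Y\mapsto Y+Q_t^{-1/2}G$.

> **Algorithm 1.** Start from $Q_1=\lambda I$. In round $t$:
>
> 1. Choose $p_t\in\mathcal P$ to maximize $\mathcal R_p(U|Y+Q_t^{-1/2}G)$ to within $1/T$.
> 2. If the round is a test, set $M_t=0$.
> 3. If it is a probe, draw $G_t\sim\mathcal N(0,I)$ and $s_t$ uniform on $[0,L]$. Query $y_t=Y_t+e^{-s_t}Q_t^{-1/2}G_t$, and set $M_t=\ell(U_t,d_t)(G_tG_t^\top-I)$.
> 4. Set $Q_{t+1}=Q_t^{1/2}(I+\eta M_t)Q_t^{1/2}+\lambda I$.

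In Step 1, and in all Bayes risks below, $Q_t$ is treated as a fixed matrix. The objective is continuous in $Q_t$, uniformly in $p$, so $p_t$ can be chosen measurably. The algorithm uses neither $A$ nor $k$.

**Theorem 3.1.** *For every decision problem of Section 2, every $A\in\mathbb R^{k\times N}$, and every system with features $A$, Algorithm 1 achieves*
$$\bar r_T\ \ge\ V(A)-\varepsilon_T,\qquad \varepsilon_T=9k\sqrt{\frac{NL^3}{T}} .$$

If $\eta=1/2$, then $\varepsilon_T>1$ and there is nothing to prove. We therefore assume that $\eta^2=L/(NT)$. Let $\Pi$ be the orthogonal projection onto $\ker A$.

The proof rests on two properties of the public channel. It reveals almost nothing outside the features, yet on average the system does no better than it.

**Lemma 3.2.** *Whatever rule is used to choose $p_t$ in Step 1,*
$$\mathbb E[\Pi Q_t\Pi]=t\lambda\Pi,\tag{3}$$
$$\bar r_T\ \ge\ \frac1T\sum_{t=1}^T\mathbb E\,\mathcal R_{p_t}(U|Y+Q_t^{-1/2}G)-8k\sqrt{\frac{NL^3}T}-\frac1T.\tag{4}$$

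*Proof.* (of Lemma 3.2) Since $M_t\succeq-I$, we have $Q_t\succeq\lambda I$. Also $\|Q_{t+1}\|\le\|Q_t\|(1+\|M_t\|)+\lambda$. Hence all expectations below are finite.

*The mean update.* Let $\varphi_t(z)$ be the expected loss, given $\mathcal F_t$, of the answer to the query $Y_t+z$. Because $Y_t$ contains the independent term $\sigma W$, Lemma 2.1 applies to $\varphi_t$. Define
$$F_t(s)=\mathbb E_G\,\varphi_t(e^{-s}Q_t^{-1/2}G),\qquad J_t=\frac1{2L}\int_0^Le^{-2s}\,\mathbb E_G\nabla^2\varphi_t(e^{-s}Q_t^{-1/2}G)\,ds .$$
The matrix $J_t$ is symmetric, $J_t\Pi=0$, and $\|J_t\|\le\sigma^{-2}$. A round is a probe with probability $1/2$, so (1) and (2) give
$$\mathbb E[M_t|\mathcal F_t]=Q_t^{-1/2}J_tQ_t^{-1/2},\qquad \operatorname{Tr}\mathbb E[M_t|\mathcal F_t]=\frac{F_t(0)-F_t(L)}{2L}.\tag{5}$$
Therefore $\mathbb E[Q_{t+1}|\mathcal F_t]=Q_t+\eta J_t+\lambda I$. This proves (3), and it also gives
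$$\mathbb E\,Q_{T+1}\preceq\big((T+1)\lambda+T\sigma^{-2}\big)I.\tag{6}$$

*The two endpoints.* The number $F_t(0)$ is the loss of one particular rule on the output of the public channel. Thus
$$F_t(0)\ge\mathcal R_{p_t}(U|Y+Q_t^{-1/2}G).$$
The gradient bound of Lemma 2.1 gives
$$F_t(L)\le\varphi_t(0)+\sigma^{-1}e^{-L}\sqrt{N/\lambda}\le\varphi_t(0)+1/T,$$
and the average of $\mathbb E\,\varphi_t(0)$ over $t$ is $\bar r_T$. So (4) will follow from
$$\frac1T\sum_{t=1}^T\mathbb E[F_t(0)-F_t(L)]\le8k\sqrt{NL^3/T}.\tag{7}$$

*A potential on the feature space.* If $A=0$, each $F_t$ is constant and (7) holds. Otherwise we may replace $k$ by the rank of $A$ and assume $AA^\top=I_k$, since only the row space matters. Put
$$\Phi_t=\log\det(AQ_t^{-1}A^\top),\qquad B_t=(AQ_t^{-1}A^\top)^{-1/2}AQ_t^{-1/2}.$$
Then $B_tB_t^\top=I_k$. Moreover, $B_t^\top B_t$ is the orthogonal projection onto the range of $Q_t^{-1/2}A^\top$. By (5) and $\Pi J_t=0$, this subspace contains the range of $\mathbb E[M_t|\mathcal F_t]$. Hence
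$$\mathbb E[\operatorname{Tr}(B_tM_tB_t^\top)|\mathcal F_t]=\frac{F_t(0)-F_t(L)}{2L}.\tag{8}$$
Since $\mathbb E(GG^\top-I)^2=(N+1)I$, we also have
$$\mathbb E[\operatorname{Tr}(B_tM_t^2B_t^\top)|\mathcal F_t]\le k(N+1)/2\le kN.\tag{9}$$

Step 4 implies $Q_{t+1}^{-1}\preceq Q_t^{-1/2}(I+\eta M_t)^{-1}Q_t^{-1/2}$. We use $\log\det C\le\operatorname{Tr}(C-I)$ for $C\succ0$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, to obtain
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le\log\det\big(B_t(I+\eta M_t)^{-1}B_t^\top\big)\\&\le-\eta\operatorname{Tr}(B_tM_tB_t^\top)+2\eta^2\operatorname{Tr}(B_tM_t^2B_t^\top).\end{aligned}$$
Summing over $t$ and using (8), (9) and $\eta^2NT=L$ yields
$$\frac{\eta}{2L}\sum_{t=1}^T\mathbb E[F_t(0)-F_t(L)]\le\Phi_1-\mathbb E\,\Phi_{T+1}+2kL.\tag{10}$$

For $Q\succ0$ and $AA^\top=I_k$, the Schur complement formula gives $(AQ^{-1}A^\top)^{-1}\preceq AQA^\top$. By concavity of $\log\det$ and (6),
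$$\Phi_1-\mathbb E\,\Phi_{T+1}\le\log\det\big(\lambda^{-1}A\,\mathbb E[Q_{T+1}]A^\top\big)\le k\log\Big(T+1+\frac{T^4R^2}{\sigma^2}\Big)\le2kL.$$
By (10), the left side of (7) is at most $8kL^2/(\eta T)=8k\sqrt{NL^3/T}$. ∎

*Proof.* (of Theorem 3.1) Fix $p\in\mathcal P$ and $Q\succ0$. Write $S=X+E$, and compare the observations
$$Z=Y+Q^{-1/2}G,\qquad Z'=Z-\Pi S=(I-\Pi)Y+\sigma\Pi W+Q^{-1/2}G.$$
The vector $(I-\Pi)Y$ is a function of $AY$, and $(\Pi W,G)$ is independent of $(U,AY)$. Thus $\mathcal R_p(U|Z')\ge\mathcal R_p(U|AY)$.

Given $(U,S,W)$, both $Z$ and $Z'$ are Gaussian with covariance $Q^{-1}$. By Pinsker's inequality, their total variation distance is at most $\frac12|Q^{1/2}\Pi S|$. Since the loss lies in $[0,1]$,
$$\mathcal R_p(U|Y+Q^{-1/2}G)\ge\mathcal R_p(U|AY)-\tfrac12\sqrt{\operatorname{Tr}\big(\Pi Q\Pi\ \mathbb E_p[SS^\top]\big)}.$$

Take $Q=Q_t$. By Step 1, Jensen's inequality and (3),
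$$\mathbb E\,\mathcal R_{p_t}(U|Y+Q_t^{-1/2}G)\ge\mathcal R_p(U|AY)-\frac{R\sqrt{T\lambda}}2-\frac1T=\mathcal R_p(U|AY)-\frac3{2T}.$$
Take the supremum over $p$ and substitute in (4). The theorem follows because $L>2$ implies $5/(2T)\le k\sqrt{NL^3/T}$. ∎

Theorem 3.1 shows that $\tilde O(Nk^2/\delta^2)$ queries bring the loss within $\delta$ of $V(A)$. The proof never compares the rules $f_t$ of different rounds, which is why retraining and query monitoring do not help.

The theorem bounds queries rather than running time. Its only possibly expensive operation is Step 1, which is an attack problem of the kind posed in [2] for a known Gaussian channel.

### 3.2 Mutual Information and Feature Compression

Suppose that $U$ takes $m$ values and that the system returns a probability vector $q_t$ on them. Let
$$I^*(A)=\inf_{p\in\mathcal P}I(U;A(X+E)).$$

**Corollary 3.3.** *There is an attack, not depending on $A$, under which every system satisfies*
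$$\frac1T\sum_{t=1}^T\mathbb E[-\log q_t(U_t)\mid\text{test}]\ \ge\ H(U)-I^*(A)-\varepsilon_T\log(mT)-\frac2T.$$

*Proof.* (of Corollary 3.3) Put $\tilde q=(1-1/T)q+1/(mT)$. Run Algorithm 1 with the loss
$$\ell(u,q)=\frac{-\log\tilde q(u)}{\log(mT)}\in[0,1].$$
Cross-entropy is at least conditional entropy, and $H(U|AY)\ge H(U|A(X+E))$. Hence $V(A)\log(mT)\ge H(U)-I^*(A)$. Apply Theorem 3.1 and the inequality $-\log q(u)\ge-\log\tilde q(u)-2/T$. ∎

If the system reports the exact posterior under $p_t$, its cross-entropy is $H(U)-I_{p_t}(U;AY)$. The attacks $p_t$ are then, on average, near-minimizers of the mutual information, so they transfer to every other rule on the same features.

For the feature compression hypothesis, Step 1 can be replaced by an eigendecomposition. Let $\mathcal R(U)$ be the best loss achievable with no observation.

**Corollary 3.4.** *Let $X$ have mean zero and covariance $\Sigma$. Let $k<N$ and $R^2=N\|\Sigma\|\ge\sigma^2$. Replace Step 1 by $E_t=-P_tX_t$, where $P_t$ projects onto $k$ leading eigenvectors of $Q_t$. Then $\mathbb E[|E_t|^2\mid\mathcal F_t]\le k\|\Sigma\|$, and every system with $k$ linear features has $\bar r_T\ge\mathcal R(U)-\varepsilon_T$.*

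*Proof.* (of Corollary 3.4) The perturbation energy is $\operatorname{Tr}(P_t\Sigma)\le k\|\Sigma\|$.

Let $S=(I-P_t)X_t$. The number $\operatorname{Tr}((I-P_t)Q_t)$ is the sum of the $N-k$ smallest eigenvalues of $Q_t$. It is at most $\operatorname{Tr}(\Pi Q_t)$, because $\Pi$ has rank at least $N-k$. By (3),
$$\mathbb E[S^\top Q_tS]\le\|\Sigma\|\,\mathbb E\operatorname{Tr}(\Pi Q_t)\le R^2T\lambda=T^{-2}.$$
Subtracting $S$ from the output of the public channel leaves an observation independent of $U$. The total variation estimate in the proof of Theorem 3.1 therefore gives
$$\mathbb E\,\mathcal R_{p_t}(U|Y+Q_t^{-1/2}G)\ge\mathcal R(U)-\frac1{2T}.$$
Now apply (4). ∎

For whitened data, this perturbation carries a fraction $k/N$ of the signal energy. This is the size predicted in [4] for an attacker who knows the features. Here it is achieved in polynomial time from the decisions alone.

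### 3.3 A Matching Defense

Let $U$ be uniform on $\{\pm1\}$ and let $\ell$ be the 0–1 loss. Our defenses draw a secret $a=(a_1,\dots,a_k)$ with independent components and answer
$$d_t=\operatorname{sign}(O_t),\qquad O_t=g(a,y_t)+\nu\xi_t.\tag{11}$$
Here $|g|\le1$, and the $\xi_t$ are independent standard Gaussians.

We let the attacker see $O_t$ itself. Let $\omega$ collect all randomness other than $a$ and the $\xi_t$, so that $y_t$ is a function of $(\omega,O_{<t})$. The information leaked is $\mathcal I=I(a;\omega,O)$, where $O=(O_1,\dots,O_T)$.

**Lemma 3.5.** *For any functions $g_1,\dots,g_k$,*
$$\mathcal I\le\frac1{2\nu^2}\sum_{t=1}^T\sum_{i=1}^k\mathbb E\big(g(a,y_t)-g_i(a_{-i},y_t)\big)^2.\tag{12}$$
*Suppose that the $a_i$ are the rows of a matrix $A$ with independent $\mathcal N(0,1/N)$ entries, and that $g(A,y)=[K\log(|Ay|^2/\theta)]$ with $K\ge1$ and $\theta>0$. Then*
$$\mathcal I\le\frac{200K^2T}{k\nu^2}.$$

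*Proof.* (of Lemma 3.5) By the chain rule and the independence of $\omega,a_1,\dots,a_k$,
$$\mathcal I\le\sum_iI(a_i;O\mid\omega,a_{-i})=\sum_{i,t}I(a_i;O_t\mid\omega,a_{-i},O_{<t}).$$
Each term is at most the expected relative entropy of $\mathcal N(g,\nu^2)$ with respect to $\mathcal N(g_i,\nu^2)$. This proves (12).

For the second claim, define $g_i$ by deleting row $i$ from $A$. If $k<10$, the bound $|g-g_i|\le2$ suffices.

Let $k\ge10$. Multiplying $A$ on the left by an orthogonal matrix changes neither its law nor the transcript. So $Ay_t$ has a uniformly distributed direction whenever it is nonzero, even though $y_t$ is adaptive. If $Ay_t=0$, then $g=g_i=-1$. With independent chi-squared variables,
$$\mathbb E(g-g_i)^2\le K^2\,\mathbb E\log^2\Big(1+\frac{\chi_1^2}{\chi_{k-1}^2}\Big)\le K^2\,\mathbb E\Big(\frac{\chi_1^2}{\chi_{k-1}^2}\Big)^2=\frac{3K^2}{(k-3)(k-5)}\le\frac{9K^2}{k^2}.$$
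Substitute this in (12). ∎

We need two more facts. First, suppose that an event determined by $(a,\omega,O)$ has probability at most $e^{-b}$ when $a$ is replaced by an independent copy. Data processing for relative entropy gives the Fano-type bound
$$\mathbb P(\text{event})\le(\mathcal I+\log2)/b.\tag{13}$$
Second, the error probability of (11) on a test, given the value of $Ug$, is $\mathbb P(\nu\xi_1>Ug)$. Therefore
$$\max_t\mathbb P\big(g(a,Y_t)\ne U_t\big)\le\tfrac1{200}\quad\Longrightarrow\quad\bar r_T\le\tfrac12-0.495\,\mathbb P(|\xi_1|\le1/\nu).\tag{14}$$

**Theorem 3.6.** *There are absolute constants $c,\gamma>0$ for which the following holds in each of these two problems.*

*(a) Evading detection. Here $1\le k\le D\le cN$ and $\sigma\le c$. If $U=-1$, then $X=0$ and $E=0$. If $U=1$, then $X\sim\mathcal N(0,I)$. The budget is $\mathbb E|E|^2\le D$.*

*(b) Mean-square budget on both classes. Here $1/c\le k\le cN$ and $\sigma^2N\le\gamma^2k$. The data are $X=(1+\gamma U)Z$, with $Z\sim\mathcal N(0,I)$ independent of $U$. The only constraint is $\mathbb E|E|^2\le\gamma^2k$.*

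*Every $A\in\mathbb R^{k\times N}$ has $I^*(A)=0$ and $V(A)=1/2$. Nevertheless, for each $T$ there is a memoryless system with random $A$ against which every attacker has*
$$\bar r_T\le\frac12-c\min\Big\{1,\ k\sqrt{\frac NT}\Big\}.$$
*If $T\le cNk^2$, then moreover $\bar r_T\le0.01$.*

*Proof.* (of Theorem 3.6) An attacker who knows $A$ takes $E=-(I-\Pi)X$ in (a) and $E=-\gamma U(I-\Pi)Z$ in (b). Both choices are admissible and make $A(X+E)$ independent of $U$.

The system is the Gaussian defense of Lemma 3.5 with $\nu^2=C_0T/(Nk^2)$, so that $\mathcal I\le200K^2Nk/C_0$. We will choose $K$ and $\theta$ first, then a large absolute constant $C_0$, and finally a small $c$. Both conclusions follow once we verify the hypothesis of (14). Fix $t$, and let $\mathcal V$ be the attacker's view up to its choice of $p_t$.

**(a)** Take $K=1$ and $\theta=\tau^2k/e$, with $\tau$ a small absolute constant. Then $g=1$ when $|Ay|^2\ge\tau^2k$, and $g=-1$ when $|Ay|^2\le\tau^2k/e^2$.

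Given $U=-1$, we have $\mathbb E|AY|^2=\sigma^2k$. So $g\ne-1$ with probability at most $e^2\sigma^2/\tau^2\le1/200$.

Now condition on $U=1$ and write $E'=E+\sigma W$. By Markov's inequality,
$$\mathbb P(|E'|>\sqrt N/4)\le16(2c+c^2)\le1/600.$$
Call a sample *bad* if $|E'|\le\sqrt N/4$ and $|AY|^2<\tau^2k$. Let $\beta(A,\mathcal V)$ be the probability that a sample from $p_t$ is bad.

We first bound $\beta$ when $A$ is independent of $\mathcal V$. Fix $\mathcal V$ and draw $n=\lceil N/2\rceil$ independent samples. Then $\mathbb E\beta^n$ is the probability that all of them are bad. Condition on the first $j-1$ samples, and on the restriction of $A$ to the span $\mathcal H$ of their vectors $Y$. Note that $\dim\mathcal H\le N/2$. We use the Chernoff bound $\mathbb P(\chi^2_r\le xr)\le(xe^{1-x})^{r/2}$ for $0<x<1$.

For the $j$-th sample, $\operatorname{dist}(X,\mathcal H)<\sqrt N/2$ has probability at most $e^{-N/32}$. Outside this event, $|E'|\le\sqrt N/4$ implies $\operatorname{dist}(Y,\mathcal H)\ge\sqrt N/4$. Given such a sample, $AY$ is Gaussian with covariance $vI_k$ for some $v\ge1/16$. A shift cannot increase the Gaussian measure of a centered ball. Thus the $j$-th sample is bad with conditional probability at most
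$$e^{-N/32}+(16e\tau^2)^{k/2}\le e^{-k}/600,$$
provided $\tau$ and $c$ are small.

It follows that $\mathbb E\beta^n\le(e^{-k}/600)^n$. So, under independence, $\mathbb P(\beta\ge1/600)\le e^{-kN/2}$. In the actual game, (13) gives
$$\mathbb P(\beta\ge1/600)\le\frac{2(\mathcal I+\log2)}{kN}\le\frac1{600}.$$
A sample is therefore bad with probability at most $2/600$, and $g\ne1$ with probability at most $3/600=1/200$.

**(b)** Take $\gamma=10^{-5}$, $K=1/\gamma$ and $\theta=k$. Choose $C_0$ and $c$ so that $\mathcal I\le\gamma^2Nk$ and $\gamma^{-4}\le k\le\gamma^2N$.

Talagrand's inequality [17] states that $W_2^2(\mu,\mu_0)\le2v\,D_{\rm KL}(\mu\|\mu_0)$ for $\mu_0=\mathcal N(0,vI)$, where $W_2$ is the quadratic Wasserstein distance. Apply it to the conditional law of $A$ given $\mathcal V$. We obtain a matrix $A'$ with the law of $A$, independent of $\mathcal V$, such that
$$\mathbb E\|A-A'\|_F^2\le2\mathcal I/N\le2\gamma^2k.$$
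Now draw the fresh sample and put $E'=E+\sigma W$, so that $\mathbb E|E'|^2\le2\gamma^2k$. Then $Z$ is independent of $(A,A')$, and $A'$ is independent of $(Z,E')$.

Let $\Omega$ be the event that $\|A\|\le3$ and $\|A'\|\le3$. The bound $\mathbb P(\|A\|>1+\sqrt{k/N}+x)\le e^{-Nx^2/2}$ of [18] gives $\mathbb P(\Omega^c)\le2e^{-N/2}$. Expand
$$|AY|^2=(1+\gamma U)^2|AZ|^2+2(1+\gamma U)\langle AZ,AE'\rangle+|AE'|^2 .$$
The variable $|AZ|^2$ is distributed as $\chi^2_N\chi^2_k/N$ with independent factors. Hence $\mathbb E\big||AZ|^2-k\big|\le\sqrt{8k}\le\sqrt8\,\gamma^2k$. Also $\mathbb E[1_\Omega|AE'|^2]\le18\gamma^2k$.

For the middle term, note that $\|A^\top A-A'^\top A'\|_F\le6\|A-A'\|_F$ on $\Omega$. The Cauchy–Schwarz inequality and the two independence statements give
$$\mathbb E\big[1_\Omega|\langle(A^\top A-A'^\top A')Z,E'\rangle|\big]\le12\gamma^2k,$$
$$\mathbb E|\langle A'Z,A'E'\rangle|\le\sqrt{k\cdot(k/N)\cdot2\gamma^2k}\le2\gamma^2k.$$
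Altogether,
$$\mathbb E\Big[1_\Omega\,\big||AY|^2-(1+\gamma U)^2k\big|\Big]\le63\gamma^2k.$$
If this deviation is at most $\gamma k/2$, then $U\log(|AY|^2/k)\ge\gamma$, and so $g=U$. Therefore $\mathbb P(g\ne U)\le126\gamma+2e^{-N/2}\le1/200$. ∎

Theorems 3.1 and 3.6 determine the worst-case gap to the information-theoretic optimum up to a factor $O(L^{3/2})$. The restriction $k\le cN$ is harmless for large $N$, since a system can ignore features.

Problem (a) shows how much secrecy is worth. For $cNk^2$ queries, the system withstands perturbations whose energy is a constant fraction of the signal energy. After $\tilde O(Nk^2)$ queries, the attack of Corollary 3.4, which is admissible there, reduces it to guessing with energy $k/2$.

The linearity assumption in Theorem 3.1 cannot simply be dropped, because a nonlinear feature can contain a backdoor (compare [19]). Write $y=(y_1,z)$, let $X=(U,0)$, allow $|E|\le1/2$, and let $\sigma\sqrt N\to0$. For a secret uniform unit vector $w\in\mathbb R^{N-1}$, let the only feature be $0$ if $\langle w,z\rangle>|z|/2$, and $\operatorname{sign}(y_1)$ otherwise. The perturbation $(0,w/2)$ erases this feature with probability $1-o(1)$. Yet a system that reports the feature reveals nothing about $w$ until a query enters that cone. By the standard bound on spherical caps, this happens within $T$ queries with probability at most $Te^{-(N-1)/8}$.

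## 4 Adversarial Attacks on a Secret Subset of Random Variables

We now let the input consist of $N\ge2$ variables over arbitrary alphabets. An attack is a conditional distribution $p(Y|U,X)$ in an arbitrary nonempty set $\mathcal P$, with no dither and no moment condition. The system reads only the variables $y_S$, for a secret set $S$ of size at most $k$. The game is otherwise unchanged, and the optimal value is
$$V(S)=\sup_{p\in\mathcal P}\mathcal R_p(U|Y_S).$$

**Theorem 4.1.** *(a) For every decision problem there is an attack, not depending on $S$, that achieves against every system*
$$\bar r_T\ge V(S)-23k\sqrt{\frac{\log(NT)}T}.$$

*(b) There is an absolute constant $c>0$ with the following property. Let $1\le k\le cN$. Let $X$ consist of $N$ copies of a uniform sign $U$, let the attacker flip at most $k$ of them, and use the 0–1 loss. Then $V(S)=1/2$ for all $|S|\le k$. However, for each $T$, some memoryless system with random $S$ holds every attacker to*
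$$\bar r_T\le\frac12-c\min\Big\{1,\ k\sqrt{\frac{\log(N/k)}T}\Big\}.$$

*Proof.* (of Theorem 4.1) **(a)** Let $\Lambda=\log(NT)$ and $\tau=\Lambda/T$. We may assume $\tau<1/2$, as the claim is otherwise trivial.

The attacker keeps a score for each variable, initially zero. Let $S_t$ be the set of variables whose score has reached $2\sqrt{T\Lambda}$ before round $t$. The attacker chooses $p_t$ with $\mathcal R_{p_t}(U|Y_{S_t})\ge V(S_t)-1/T$.

In a probe, it draws $q$ from the density $\kappa/\sqrt{q(1-q)}$ on $[\tau,1-\tau]$, where the normalizing constant satisfies $\kappa\ge1/\pi$. For each $i\notin S_t$ it draws an independent Bernoulli($q$) variable $b_i$. If $b_i=1$, it overwrites the $i$-th entry of $Y_t$ with a fixed symbol. After the answer, it adds
$$z_{t,i}=\ell(U_t,d_t)\,\frac{b_i-q}{\sqrt{q(1-q)}}$$
to the score of $i$. This is Tardos's score [15], weighted by the loss. In tests, and for $i\in S_t$, we set $z_{t,i}=0$. Always $|z_{t,i}|\le\tau^{-1/2}$.

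For $i\notin S$, the increment has conditional mean zero and conditional second moment at most one. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E[e^{\sqrt\tau z_{t,i}}|\mathcal F_t]\le e^\tau$. By the maximal inequality for nonnegative supermartingales, the score of $i$ reaches the threshold with probability at most $e^{\tau T-2\Lambda}=1/(NT)$. So with probability at least $1-1/T$ we have $S_t\subseteq S$, and hence $V(S_t)\ge V(S)$, for all $t$.

Let $F_t(q)$ be the expected loss of a probe given $\mathcal F_t$ and $q\in[0,1]$. Differentiating the Bernoulli probabilities gives
$$\sum_{i\in S}\mathbb E[z_{t,i}\mid\mathcal F_t,q,\text{probe}]=\sqrt{q(1-q)}\,F_t'(q).$$
Averaging over $q$ and the coin,
$$\sum_{i\in S}\mathbb E[z_{t,i}|\mathcal F_t]=\frac\kappa2\big(F_t(1-\tau)-F_t(\tau)\big).$$
No score exceeds $2\sqrt{T\Lambda}+\tau^{-1/2}\le3\sqrt{T\Lambda}$. Therefore
$$\frac1T\sum_{t=1}^T\mathbb E[F_t(1-\tau)-F_t(\tau)]\le6\pi k\sqrt\tau .$$

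The system reads at most $k$ variables, so $F_t(\tau)\le F_t(0)+k\tau$ and $F_t(1-\tau)\ge F_t(1)-k\tau$. Here $F_t(0)$ is the test loss. At $q=1$ the query is a function of $Y_{S_t}$, so $\mathbb E F_t(1)\ge V(S)-2/T$. Combining these bounds,
$$V(S)-\bar r_T\le6\pi k\sqrt\tau+2k\tau+2/T\le23k\sqrt\tau .$$

**(b)** Setting the entries in $S$ to $+1$ shows that $V(S)=1/2$.

For the defense, let $a_1,\dots,a_k$ be independent uniform indices, and use (11) with
$$g(a,y)=\Big[\frac3k\sum_{i=1}^k y_{a_i}\Big].$$
Omitting one term changes $g$ by at most $3/k$. So (12) gives $\mathcal I\le9T/(2k\nu^2)$.

We have $g(a,Y_t)=U_t$ unless at least $k/3$ of the $a_i$ lie in the flipped set. For an independent copy of $a$ and small $c$, this event has probability at most $2^k(k/N)^{k/3}\le(k/N)^{k/6}$. By (13), its true probability is at most
$$\frac{6(\mathcal I+\log2)}{k\log(N/k)}.$$
This is at most $1/200$ if $\nu^2=C_0T/(k^2\log(N/k))$, with $C_0$ large and $c$ small. Now apply (14). ∎

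When $k\le N^{0.99}$ and $T$ is polynomial in $N$, the two bounds agree up to a constant factor.

The rates of Sections 3 and 4 have a common explanation. A defense that spreads each decision over $k$ redundant features leaks only $O(1/k)$ nats per query. Describing the features takes about $Nk$ nats for a matrix, and about $k\log(N/k)$ nats for a subset. In both models, secrecy can last for about $k$ times the description length of the secret, and up to logarithmic factors it cannot last longer.
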